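\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\Good}{Good}
\newcommand{\E}{\mathbb{E}}
\newcommand{\JC}{\mathsf{JuryCover}}

\title{Learning Decision Lists with Pure Privacy\\ and the Hardness of a Purely Private Winnow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what pure differential privacy costs a polynomial-time learner of decision lists, sparse disjunctions, and large-margin halfspaces. Each class can be learned privately from nearly the non-private number of examples if one allows either exponential time or approximate privacy. For decision lists, we show that neither concession is needed. For the other two classes, we show that pure privacy creates a gap between statistical and computational complexity. Near-linear sample complexity for properly learning $k$-disjunctions is NP-hard, and under the Dense versus Random conjecture the optimal exponent of $k$ rises from $1$ to $2$. Under the bipartite planted clique conjecture, learning halfspaces of margin $\rho$ takes $\rho^{-8/3+o(1)}$ examples in place of $\rho^{-2}$, whatever the form of the hypothesis. As an application, under the same conjecture, no efficient purely private online learner matches the mistake bound of Winnow.
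\end{abstract}

\section{Introduction}

Every finite concept class $\mathcal C$ can be PAC learned from $O(\log|\mathcal C|)$ examples under pure differential privacy~\cite{DMNS06,KLNRS08}. The learner is the Exponential Mechanism~\cite{MT07}, and it takes exponential time. For several basic classes, polynomial-time private learners come close to the same sample size, but they satisfy only approximate $(\varepsilon,\delta)$-privacy. This paper asks whether $\delta>0$ is the price of efficiency. For decision lists, it is not. Our main results show that for sparse disjunctions and large-margin halfspaces, it is.

\subsection{Learning Decision Lists with Pure Privacy}

Rivest~\cite{Riv87} showed that decision lists over $M$ features are efficiently learnable from $\tilde O(M)$ examples. Bun and Fang~\cite{BF26} asked whether privacy harms the efficient learnability of such classes, and gave a private version of Rivest's algorithm that uses $\tilde O(M\log(1/\delta)/\varepsilon)$ examples. Their analysis rests on the private set cover argument of Gupta et al.~\cite{GLMRT10}, which needs $\delta>0$. At $\delta=0$, basic composition gives $\tilde O(M^2/\varepsilon)$. Our first result removes $\delta$.

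\begin{theorem}[Informal Statement of Theorem~\ref{thm:lists}]
Decision lists over $M$ features are properly learnable with $(\varepsilon,0)$-differential privacy in polynomial time from $\tilde O(M/\varepsilon)$ examples.
\end{theorem}

\paragraph{Techniques.}
Rivest's algorithm holds a rule back as long as some unclassified example contradicts it. One example can hold back many rules at once, and this is the obstacle to pure privacy. We let each example testify against only one rule. Every rule drafts a small random \emph{jury} from the examples that contradict it, and waits until most of that jury has been classified. It then drafts a new jury at twice the sampling rate. The rule enters the list after its jury of rate $1$. Since no example serves twice, privacy needs no composition over rules. The list errs only on drafted examples, and the doubling schedule keeps their number nearly linear in $M$.

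\subsection{Hardness of Attribute-Efficient Learning with Pure Privacy}

The algorithm above spends a few examples on every feature. An \emph{attribute-efficient} learner cannot afford this, since its sample size must be polylogarithmic in the number $d$ of variables. The standard examples come from Littlestone's Winnow~\cite{Lit88}, which learns disjunctions of $k$ variables with $O(k\log d)$ mistakes and halfspaces of margin $\rho$ with $O(\rho^{-2}\log d)$ mistakes.

For $k$-disjunctions, private greedy covering~\cite{GLMRT10,KMMS19} uses about $k\cdot\min\{k,\log(1/\delta)\}$ examples. The second factor looks like an artifact, because the Exponential Mechanism does without it. We show that in polynomial time it is unavoidable, over the whole range of $\delta$.

\begin{theorem}[Informal Statement of Theorems~\ref{thm:dvr} and~\ref{thm:np}]
Under the hypergraph Dense versus Random conjecture, every polynomial-time $(1,\delta)$-private learner of $k$-disjunctions that outputs decision lists needs $k^{1-o(1)}\min\{k,\log(1/\delta)\}$ examples. Assuming only $\mathsf{NP}\not\subseteq\mathsf{BPP}$, no polynomial-time purely private learner that outputs disjunctions succeeds with $k\cdot\polylog(d)$ examples.
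\end{theorem}

For halfspaces we obtain a polynomial gap with no restriction on the hypothesis.

\begin{theorem}[Informal Statement of Theorem~\ref{thm:margin} and Corollary~\ref{cor:online}]
Under the bipartite planted clique conjecture, every polynomial-time purely private learner of $\rho$-margin halfspaces needs $\rho^{-8/3+o(1)}$ examples in the PAC model, and makes that many mistakes in the online model.
\end{theorem}

All of these bounds hold at constant accuracy and constant confidence. Table~\ref{tab:summary} compares them with the upper bounds.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & Exponential time, & Polynomial time, & Polynomial time,\\
Class & $\delta=0$ & inverse polynomial $\delta$ & $\delta=0$\\
\midrule
Decision lists & $M$ & $M$ & $\boldsymbol{M}$ (previously $M^2$)\\
$k$-disjunctions, by lists & $k$ & $k$ & between $\boldsymbol{k^{2-o(1)}}$ and $k^2$\\
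$\rho$-margin halfspaces & $\rho^{-2}$ & $\rho^{-2}$ & between $\boldsymbol{\rho^{-8/3+o(1)}}$ and $\rho^{-3}$\\
\bottomrule
\end{tabular}
\caption{Sample sizes at $\varepsilon=1$, without logarithmic factors. Bold entries are new, and the two lower bounds are conditional.}
\label{tab:summary}
\end{table}

\paragraph{Techniques.}
Hardness of learning is usually proved by hiding the target. That cannot work here, because Winnow learns the target easily. We hide something else: whether the learner is \emph{permitted to reveal} the target.

Call a sample \emph{fragile} if erasing $s\ll k$ of its examples makes the $k$ relevant variables interchangeable with many irrelevant ones, which we call decoys. By group privacy, a purely private learner run on a fragile sample almost never singles out the relevant variables. On a suitable typical sample, accuracy forces it to do so. A private learner therefore distinguishes fragile samples from typical ones, and we show that this task is hard. Our reductions turn an instance of a hard problem into irrelevant variables, add relevant variables of their own, and check whether the hypothesis uses the latter. A hidden solution to the instance becomes the set of decoys. The reduction never needs to know the decoys or the $s$ examples.

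\paragraph{Related Work.}
Superpolynomial separations between private and non-private learning are known for classes built from cryptographic primitives~\cite{BZ16,BCD24}. Our gaps are polynomial, but they concern textbook classes and they separate pure from approximate privacy. To our knowledge, no such gap was known for a natural concept class. Recent work has instead found settings where privacy is nearly free, including agnostic learning of halfspaces under structured marginals~\cite{RSS26} and purely private prediction from experts~\cite{AFKKST26}.

The closest lower bound is due to Georgiev and Hopkins~\cite{GH22}. They observed that a private estimator with exponentially small failure probability is robust to corruptions, and so inherits the hardness of robust sparse mean estimation~\cite{BB20}. That argument does not give a gap at constant failure probability. Ours combines computational indistinguishability with the packing argument of~\cite{HT10,BKN10}. It can be read as a partial converse to~\cite{HKM22}, where efficiently checkable certificates yield purely private algorithms. Our halfspace reduction borrows the rejection kernels of~\cite{MW15,BBH18} and adapts the rotations of Brennan and Bresler~\cite{BB20}. Our NP-hardness proof uses list decoding as in Dinur and Safra~\cite{DS04}.

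On the algorithmic side, charging privacy only to the examples that take part in a step is a theme of~\cite{GLMRT10,KMS21,CLNSS23}, all with $\delta>0$. Ghazi et al.~\cite{GKKMS24} obtained purely private set cover by subsampling. There an example can only make a set more attractive, whereas for decision lists an example counts against a rule.

\section{Preliminaries}

\paragraph{Decision Lists.}
Let $\mathcal F$ be a set of $M$ efficiently computable Boolean features. A \emph{rule} is a pair $(f,b)$, where $b\in\{0,1\}$ and $f$ is in $\mathcal F$ or is the constant $\mathsf{true}$. It \emph{covers} an example $(x,y)$ if $f(x)=1$, and \emph{contradicts} it if also $y\ne b$. An $\mathcal F$-decision list is a sequence of rules ending in a rule $(\mathsf{true},b)$. It labels $x$ by the first rule that covers it. When $\mathcal F$ is not named, it is the set of literals on $\{0,1\}^d$. A \emph{$k$-disjunction} is an OR of at most $k$ variables.

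\paragraph{Large-Margin Halfspaces.}
A distribution or sequence of examples in $\{-1,1\}^d\times\{-1,1\}$ has margin $\rho$ if some $v$ with $\|v\|_1=1$ satisfies $y\langle v,x\rangle\ge\rho$ for every example that occurs. This is the condition used in the analysis of Winnow.

\paragraph{Private Learning.}
An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-private if $\Pr[\mathcal A(S)\in G]\le e^\varepsilon\Pr[\mathcal A(S')\in G]+\delta$ for all sets $G$ and all samples $S,S'$ that differ in one example. Privacy is \emph{pure} if $\delta=0$. An $(\alpha,\beta)$-PAC learner receives i.i.d.\ examples from any distribution consistent with the class, and with probability at least $1-\beta$ returns a hypothesis of error at most $\alpha$.

\paragraph{Sparse Vector Technique.}
A \emph{monitor} with threshold $\tau$ draws $\hat\tau=\tau+\Lap(4/\varepsilon)$. On receiving a count $c$, it halts if $c+\Lap(8/\varepsilon)\le\hat\tau$, with fresh noise each time. This is the $\mathsf{AboveThreshold}$ algorithm with signs reversed.

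\begin{proposition}[{\cite[Theorem 3.23]{DR14}}]\label{prop:svt}
If two sequences of counts differ by at most $1$ in each position, then the probabilities of any given sequence of answers of a monitor differ by a factor of at most $e^{\varepsilon/2}$.
\end{proposition}

\section{Purely Private PAC Learner for Decision Lists}

This section presents $\JC$ (Algorithm~\ref{alg:jury}). For a sample of size $n$, put
\[
m=2(M+1),\qquad \ell=\lceil\log_2 n\rceil,\qquad K=m(\ell+1),\qquad \tau=\frac{16}{\varepsilon}\ln\frac{8K^2}{\beta}.
\]
There are $m$ rules, and there will be at most $K$ juries.

\subsection{Algorithm Overview}

An example is \emph{live} if no rule of the current list covers it, and \emph{free} if it has never joined a jury. To \emph{convene} a jury for rule $R$ at rate $q$, we let each live, free example that $R$ contradicts join independently with probability $q$. Each jury gets its own monitor with threshold $\tau$.

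\begin{algorithm}[h]
\caption{$\JC$}\label{alg:jury}
\DontPrintSemicolon
\KwIn{Sample $S$ of size $n$, features $\mathcal F$, parameters $\varepsilon,\beta$}
\KwOut{An $\mathcal F$-decision list $h$}
Let $h$ be empty. For each rule, in a fixed order, convene a jury at rate $2^{-\ell}$\;
\While{$h$ has no rule with feature $\mathsf{true}$}{
  Go through the rules outside $h$ in order. Give the monitor of each rule's current jury the number of live members of that jury. Stop at the first monitor that halts\;
  \lIf{no monitor halts}{\Return $h$ followed by $(\mathsf{true},0)$}\label{line:stuck}
  Let $R$ be the rule whose monitor halted, and let $q$ be the rate of its jury\;
  \leIf{$q<1$}{convene a new jury for $R$ at rate $2q$}{append $R$ to $h$}
}
\Return $h$\;
\end{algorithm}

Call a run \emph{accurate} if every Laplace variable has magnitude at most $\tau/2$. In an accurate run, a monitor always halts on the count $0$ and never halts on a count above $2\tau$.

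\begin{proposition}\label{prop:progress}
If $S$ is consistent with an $\mathcal F$-decision list and the run is accurate, then every example that the output misclassifies has joined a jury.
\end{proposition}

\begin{proof}
In any iteration, let $R$ be the first rule of the target list that is not in $h$. It exists because the target ends with a $\mathsf{true}$ rule. No earlier target rule covers a live example, so $R$ contradicts no live example. Its jury therefore has no live members, and its monitor halts if it is reached. Hence the algorithm never returns for lack of a halting monitor.

Now suppose that a rule $R$ of the output misclassifies an example. That example was live until $R$ was appended, so it was live when the rate-$1$ jury of $R$ was convened. It joined that jury unless it had already joined another.
\end{proof}

\subsection{Algorithm Analysis}

\begin{theorem}\label{thm:lists}
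Let $\alpha,\beta\in(0,1/2)$ and $\varepsilon\in(0,1]$. Algorithm $\JC$ is $(\varepsilon,0)$-private and runs in time polynomial in $M$ and $n$. It is an $(\alpha,\beta)$-PAC learner for $\mathcal F$-decision lists with
\[
n=O\left(\frac{M}{\alpha\varepsilon}\log^2\frac{M}{\alpha\beta\varepsilon}\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lists}. When the features are distinct variables, the class has VC dimension at least $M$, so the dependence on $M$ is optimal up to logarithms even without privacy.

\section{Hardness of Attribute-Efficient Learning with Pure Privacy}

From now on $\varepsilon=1$, which also covers every smaller $\varepsilon$.

\begin{definition}
An \emph{efficient learner} is a $(1/4,1/3)$-PAC learner that is given $d$ and the class parameter ($k$ or $\rho$), computes its sample size $n$ from them, and outputs a circuit in time polynomial in $n$ and $d$.
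\end{definition}

We describe reductions with exact real arithmetic. Polynomial precision changes their acceptance probabilities by $o(1)$.

\subsection{Fragile Samples}

In each reduction, $U$ is a random set of relevant variables and $\Good(U)$ is a set of hypotheses that reveal much about $U$. The next lemma is the only place where the PAC lower bounds use privacy.

\begin{lemma}\label{lem:fragile}
Let $(U,S,S^\circ)$ be jointly distributed, where $S$ and $S^\circ$ are samples of size $n$. Suppose that
\begin{enumerate}
\item $S$ and $S^\circ$ differ in at most $s$ examples, except with probability $\nu$, and
\item $\Pr[h\in\Good(U)\mid S^\circ]\le\pi$ for every hypothesis $h$ and every value of $S^\circ$.
\end{enumerate}
Then every $(1,\delta)$-private $\mathcal A$ satisfies $\Pr[\mathcal A(S)\in\Good(U)]\le e^s(\pi+\delta)+\nu$.
\end{lemma}

\begin{proof}
Fix a triple in which the samples differ in at most $s$ examples. Changing them one at a time gives
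$\Pr[\mathcal A(S)\in\Good(U)]\le e^s(\Pr[\mathcal A(S^\circ)\in\Good(U)]+\delta)$.
Now average over the triple. Given $S^\circ$, the output $\mathcal A(S^\circ)$ is independent of $U$, so it lies in $\Good(U)$ with probability at most $\pi$.
\end{proof}

We always obtain $S^\circ$ by \emph{erasing} a set $Z$ of examples, that is, by replacing them with one fixed example. To verify the second condition, we may condition on more than $S^\circ$. We also use the following union bound. If $U$ is a uniform $k$-subset of a set $P$, and $A$ is a fixed set of size at most $L$, then for every integer $t\ge1$,
\begin{equation}\label{eq:overlap}
\Pr[|A\cap U|\ge t]\le\binom Lt\left(\frac{k}{|P|}\right)^t\le\left(\frac{eLk}{t|P|}\right)^t.
\end{equation}

\subsection{Sparse Disjunctions}

Chlamt\'a\v{c}, Dinitz, and Makarychev~\cite{CDM17}, following~\cite{BCCFV10}, conjectured that a small dense subhypergraph is hard to detect when its log-density is below that of the whole hypergraph. Dhawan, Mao, and Wein~\cite{DMW23} proved corresponding lower bounds against low-degree polynomials. We need the following special case.

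\begin{conjecture}[Dense versus Random]\label{conj:dvr}
Fix $\gamma\in(0,1/2)$, $C>2/\gamma$, and an integer $r>C$. No randomized polynomial-time algorithm, given an $r$-uniform hypergraph on $N$ vertices, does both of the following with probability $1-o(1)$:
\begin{enumerate}
\item accepts when each edge is present independently with probability $N^{C-r}$, and
\item rejects whenever some set of at most $N^\gamma$ vertices contains at least $N^2$ edges.
\end{enumerate}
\end{conjecture}

\begin{theorem}\label{thm:dvr}
Assume Conjecture~\ref{conj:dvr}. For every $\eta\in(0,1)$ there is a constant $a$ such that the following holds for every $\delta=\delta(k)\in[0,1/k]$. No efficient $(1,\delta)$-private learner for $k$-disjunctions that outputs decision lists has
\[
n\le k^{1-\eta}\cdot\min\{k,\ln(1/\delta)\}
\]
for all large $k$ and all $d\le k^a$.
\end{theorem}

The output list may have any length. The proof, in Appendix~\ref{app:dvr}, has three steps.
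\begin{enumerate}
\item \textbf{Edges as Variables}: Each edge becomes an irrelevant variable. A negative example activates random vertices and turns on the edges that meet them. A positive example turns on all variables independently, at the same marginal rate.
\item \textbf{Random Hypergraphs}: Small sets of edges are nearly disjoint, so they behave alike under both labels. An accurate list must therefore place many relevant variables near its top.
\item \textbf{Dense Hypergraphs}: Few negative examples activate a vertex of the dense set. Once these are erased, the edges inside that set are decoys, and Lemma~\ref{lem:fragile} applies.
\end{enumerate}

A smaller gap follows from worst-case hardness alone, as we show in Appendix~\ref{app:np}.

\begin{theorem}\label{thm:np}
Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and let $\eta\in(0,1)$. No efficient $(1,e^{-k})$-private learner for $k$-disjunctions that outputs disjunctions, of any number of literals, has $n\le k\cdot2^{(\log_2 d)^{1-\eta}}$ for all large $k$ and all $d\ge k$.
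\end{theorem}

\subsection{Large-Margin Halfspaces}

We use the bipartite form of the planted clique conjecture, as formulated by Brennan and Bresler~\cite{BB20}. The two sides may have different sizes.

\begin{conjecture}[Bipartite Planted Clique]\label{conj:bpc}
Let $n$ and $d_0$ be polynomially related, and let $\kappa=o(\sqrt n)$ and $m=o(\sqrt{d_0})$. No randomized polynomial-time algorithm distinguishes, with constant advantage, a uniform matrix in $\{0,1\}^{n\times d_0}$ from one in which a uniformly chosen $\kappa\times m$ submatrix has been set to all ones.
\end{conjecture}

\begin{theorem}\label{thm:margin}
Assume Conjecture~\ref{conj:bpc}, and let $\eta\in(0,1)$. No efficient $(1,e^{-1/\rho^2})$-private learner for $\rho$-margin halfspaces uses at most $\rho^{-8/3+\eta}$ examples for all small $\rho$ and all $d\le\rho^{-10}$.
\end{theorem}

The proof is in Appendix~\ref{app:margin}. The target is a majority of variables that each have correlation about $\rho$ with the label. We transform the planted columns so that they have this same correlation on all but $s\approx\rho^{-2}$ rows. The remaining rows cancel it, which is why the columns appear irrelevant. In the null case the irrelevant variables are jointly independent of the label, so no hypothesis of any form can make use of them.

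\subsection{Application: Private Online Learning}

We use the online model of~\cite{BF26}. A sequence of $T$ examples is fixed in advance. In round $t$, the learner sees $x_t$, releases a hypothesis $h_t$, and then sees $y_t$. The whole sequence $h_1,\dots,h_T$ must be private.

\begin{corollary}\label{cor:online}
Let $\eta\in(0,1)$. Under Conjecture~\ref{conj:bpc}, no polynomial-time $(1,0)$-private online learner has expected mistake bound $\rho^{-8/3+\eta}\polylog(d,T)$ for $\rho$-margin halfspaces. Under Conjecture~\ref{conj:dvr}, none that releases decision lists has expected mistake bound $k^{2-\eta}\polylog(d,T)$ for $k$-disjunctions.
\end{corollary}

\begin{proof}
Run a learner with expected mistake bound $B$ on $T$ i.i.d.\ examples, and output $h_t$ for a uniform $t$. This preserves privacy. Let $(x,y)$ be a fresh example. Substituting it for $(x_t,y_t)$ changes the probability of $h_t(x)\ne y$ by a factor of at most $e$. Hence the expected error of the output is at most $eB/T$. If $T\ge40B$, Markov's inequality gives a $(1/4,1/3)$-PAC learner. Take $T=\lfloor\rho^{-8/3+\eta/2}\rfloor$ or $T=\lfloor k^{2-\eta/2}\rfloor$, and apply Theorem~\ref{thm:margin} or~\ref{thm:dvr} with $\eta/2$.
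\end{proof}

\subsection{Upper Bounds}

The following bounds show that our lower bounds need both the restriction on time and the restriction on $\delta$. They follow from known methods~\cite{KLNRS08,GLMRT10,KMMS19,TTZ15}, and Appendix~\ref{app:upper} gives the calculations.

\begin{proposition}\label{prop:upper}
Without a time limit, $(1,0)$-private learners need only $O(k\log d)$ examples for $k$-disjunctions and $O(\rho^{-2}\log d)$ examples for $\rho$-margin halfspaces. For $\delta\in[0,1/2]$, efficient $(1,\delta)$-private learners need only
\[
O\big(k\min\{k,\log(1/\delta)\}\log d\big)
\quad\text{and}\quad
O\big(\rho^{-2}\min\{\rho^{-1},\sqrt{\log(1/\delta)}\}\log(d/\rho)\big)
\]
examples, respectively. Both learners for $k$-disjunctions output disjunctions.
\end{proposition}

Theorem~\ref{thm:dvr} is thus tight up to a factor $k^{o(1)}$. Three questions remain open. We do not know whether $k$-disjunctions need $k^{2-o(1)}$ examples when the hypothesis is unrestricted. We do not know where the exponent for halfspaces lies between $8/3$ and $3$. Finally, our results do not decide whether an efficient online learner can match Winnow's bound for disjunctions when $\delta$ is inverse polynomial.

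\appendix

\section{Proof of Theorem~\ref{thm:lists}}\label{app:lists}

Draw in advance an independent coin of bias $q$ for each sample position, rule, and rate $q$, and use these coins to convene juries. The \emph{transcript} $\omega$ of a run is the sequence of rules whose monitors halt. There are at most $K$ iterations and at most $(m+1)^K$ transcripts, and the running time is polynomial.

A transcript determines the list at every time, the order in which juries are convened, and every answer of every monitor. We can therefore \emph{replay} a fixed transcript on any sample with any coins. In a replay, which jury an example joins and when it is live depend only on that example and its own coins.

\subsection{Privacy Analysis}

Fix the coins and a transcript $\omega$. The run has transcript $\omega$ exactly when each monitor, given the counts from the replay, returns the answers that $\omega$ prescribes. The monitors use independent noise, so the probability of $\omega$ is a product with one factor per jury.

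Now replace one example. In the replay, the old example belongs to at most one jury, and so does the new one. The counts therefore change for at most two juries, and each count changes by at most $1$. By Proposition~\ref{prop:svt}, the probability of $\omega$ changes by a factor of at most $e^\varepsilon$. Averaging over the coins preserves this bound, and the output is a function of $\omega$.

\subsection{Utility Analysis}

There are at most $2K^2$ Laplace variables. Each exceeds $\tau/2$ in magnitude with probability at most $e^{-\varepsilon\tau/16}$, so the run is accurate except with probability $\beta/4$. By Proposition~\ref{prop:progress}, it remains to count the jurors. Put
\[
u=K\ln(m+1)+\ln(4/\beta),\qquad B=4\tau K+8u.
\]

\begin{lemma}\label{lem:jurors}
For every sample, the probability that the run is accurate and at least $6B$ examples join juries is at most $\beta/4$.
\end{lemma}

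\begin{proof}
Fix $\omega$ and replay it with random coins. Let $X_i$ indicate that example $i$ joins a jury. Let $Y_i$ indicate that it joins a jury whose monitor halts while it is still live. The pairs $(X_i,Y_i)$ are independent over $i$.

Say that a jury $J$ is \emph{open} to $i$ if its rule contradicts $i$ and $i$ is live when $J$ is convened. This does not depend on the coins. Example $i$ joins an open jury $J$ with probability $q_J\prod_{J'}(1-q_{J'})$, where $J'$ ranges over the earlier open juries and $q$ denotes the rate.

Suppose that $J$ is open to $i$ and $q_J>2^{-\ell}$. Then $J$ was convened at the moment when the previous jury $J^-$ of the same rule halted. So $J^-$ is also open to $i$, and joining $J^-$ implies $Y_i=1$. Since $J^-$ comes earlier and has half the rate,
\[
\Pr[i\text{ joins }J]\le2\Pr[i\text{ joins }J^-].
\]
The map $J\mapsto J^-$ is injective, and there are $m$ juries of rate $2^{-\ell}\le1/n$. Hence $\E X_i\le2\E Y_i+m/n$. With $X=\sum_iX_i$ and $Y=\sum_iY_i$, this gives $\E X\le2\E Y+m$.

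If $\E Y\ge B$, a Chernoff bound gives $\Pr[Y\le2\tau K]\le e^{-B/8}\le e^{-u}$. Otherwise $\E X\le3B$, and a Chernoff bound gives $\Pr[X\ge6B]\le e^{-B}\le e^{-u}$. By a union bound, except with probability $\beta/4$ over the coins, no transcript has both $Y\le2\tau K$ and $X\ge6B$. The transcript of an accurate run has $Y\le2\tau K$, because each monitor halts on a count of at most $2\tau$.
\end{proof}

With probability at least $1-\beta/2$, the output therefore misclassifies at most
\[
6B=O\left(\frac{M\log n}{\varepsilon}\log\frac{M\log n}{\beta}\right)
\]
examples. There are at most $(m+1)^m$ possible outputs. A fixed list of error above $\alpha$ has empirical error at most $\alpha/2$ with probability at most $e^{-\alpha n/8}$. The stated $n$, with a large enough constant, ensures both $6B\le\alpha n/2$ and $(m+1)^me^{-\alpha n/8}\le\beta/2$. This proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:dvr}}\label{app:dvr}

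Let $\gamma=\eta/4$ and $C=2/\gamma+1$. Fix an integer $r>100C/\gamma$, and let $a=2r+1$. Suppose that a learner $\mathcal A$ as in the statement exists. Given an $r$-uniform hypergraph with $N$ vertices and edge set $E$, put
\[
\theta=N^{\gamma-1},\quad p=1-(1-\theta)^r,\quad k=\left\lceil\frac{3\ln N}{p}\right\rceil,\quad L=\left\lceil\frac3p\right\rceil,\quad t=\left\lceil\frac1{4p}\right\rceil.
\]
For large $N$ we have $r\theta/2\le p\le r\theta\le 1/2$, $L\le4/p$, and $\sqrt N\le k\le N$.

\subsection{The Reduction}

Create one variable for each edge and $k$ relevant variables, so that $d=|E|+k\le k^a$. Arrange them in uniformly random order, and let $U$ be the set of positions of the relevant variables. Draw each example with a uniform label, as follows.
\begin{itemize}
\item In a positive example, all $d$ variables are independent $\Ber(p)$ bits.
\item In a negative example, each vertex is activated independently with probability $\theta$. An edge variable is $1$ if the edge contains an active vertex. The relevant variables are $0$.
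\end{itemize}
Call this distribution $\mathcal D$. Run $\mathcal A$ on a sample $S$ from $\mathcal D$ to obtain a list $h$.

We may simplify $h$ so that no variable occurs twice. A repeated literal is redundant, and a rule whose literal negates an earlier one can be made the final rule. Let $A(h)$ be the set of variables in the first $L$ rules. The reduction accepts if $h$ lies in
\[
\Good(U)=\{h:|A(h)\cap U|\ge t\}.
\]

\subsection{Random Hypergraphs}

Call the hypergraph \emph{expanding} if every $j\le L$ distinct edges contain at least $0.99\,rj$ vertices in total.

\begin{lemma}
The random hypergraph of Conjecture~\ref{conj:dvr} is expanding with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Draw $j$ independent uniform $r$-sets, one vertex at a time. Each vertex repeats an earlier one with conditional probability at most $rL/(N-r)\le9N^{-\gamma}$. So there are at least $rj/100$ repeats with probability at most $2^{rj}(9N^{-\gamma})^{rj/100}$. Since $\binom NrN^{C-r}\le N^C$, the expected number of violating $j$-tuples of distinct edges is at most
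\[
\left(N^C\,2^r(9N^{-\gamma})^{r/100}\right)^j.
\]
The base is $o(1)$ by the choice of $r$, so the sum over $j\ge1$ is $o(1)$.
\end{proof}

\begin{lemma}
On every expanding hypergraph, the reduction accepts with probability at least $2/3-o(1)$.
\end{lemma}

\begin{proof}
A positive example has all relevant variables equal to $0$ with probability $(1-p)^k\le N^{-3}$. So $\mathcal D$ is within total variation distance $N^{-3}$ of a distribution consistent with a $k$-disjunction. Since $n\le N^2$, the list $h$ has error at most $1/4+o(1)$ on $\mathcal D$ with probability at least $2/3-o(1)$. Writing $\Pr_+$ and $\Pr_-$ for the two conditional distributions, such a list satisfies
\[
\Pr\nolimits_+[h=1]-\Pr\nolimits_-[h=1]\ge1/2-o(1).
\]

Let $h'$ follow the first $L$ rules of $h$ and output $0$ if none applies. Then $h'\le h$, the value of $h'$ depends only on $A(h)$, and $\Pr_+[h'\ne h]\le(1-p)^L\le0.05$.

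We next couple the two conditional distributions on $A(h)$. In a negative example, each edge variable is an OR of $r$ vertex bits. By expansion, at most $rL/100$ of the occurrences of vertex bits in $A(h)$ repeat an earlier occurrence. Replace each repeated occurrence by a fresh $\Ber(\theta)$ bit, and replace each relevant variable by a fresh $\Ber(p)$ bit. The variables in $A(h)$ are now independent $\Ber(p)$ bits, as in a positive example. The probability that any of them changed is at most
\[
2\theta\cdot\frac{rL}{100}+p\,|A(h)\cap U|\le0.16+p\,|A(h)\cap U|.
\]
Hence $1/2-o(1)\le0.05+0.16+p\,|A(h)\cap U|$. For large $N$, this gives $|A(h)\cap U|\ge t$.
\end{proof}

\subsection{Dense Hypergraphs}

Suppose that a set $W$ of at most $N^\gamma$ vertices contains at least $N^2$ edges. Let $P$ consist of $U$ and the positions of these edges. Let $Z$ be the set of negative examples that activate a vertex of $W$, and erase $Z$ to obtain $S^\circ$.

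Put $\lambda=\min\{k,\ln(1/\delta)\}\ge\ln k$ and $s=\lambda N^{-\gamma}$. Then
\[
\E|Z|\le n\theta N^\gamma\le N^{1-\eta}\lambda N^{2\gamma-1}=\lambda N^{-2\gamma},
\]
so $|Z|\le s$ except with probability $N^{-\gamma}$.

Condition on $P$ and on the placement of all variables outside $P$. Then $U$ is a uniform $k$-subset of $P$. The distribution of the positive examples does not depend on $U$, and every negative example outside $Z$ is zero on all of $P$. So $S^\circ$ is conditionally independent of $U$. Since $L/t\le16$ and $k/|P|\le1/N$, inequality~\eqref{eq:overlap} lets us take $\pi=e^{-t}$ in Lemma~\ref{lem:fragile}. The reduction thus accepts with probability at most
\[
e^{s-t}+e^{s-\lambda}+N^{-\gamma}=o(1).
\]
Here we used $\delta\le e^{-\lambda}$, and that $s\le kN^{-\gamma}=o(t)$ because $k=O(t\log N)$.

The two bounds hold for each fixed expanding or dense hypergraph. Repeating the reduction $N$ times and taking the majority contradicts Conjecture~\ref{conj:dvr}.\qed

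\section{Proof of Theorem~\ref{thm:np}}\label{app:np}

We use the low-error PCP of Dinur et al.~\cite{DFKRS11}. The form below follows from theirs by repeating constraints, padding the alphabet, and adding dummy unknowns.

\begin{theorem}[\cite{DFKRS11}]\label{thm:pcp}
For every $\xi\in(0,1)$ there is a constant $q$ such that the following problem is NP-hard. The input is a system of $k$ constraints, each on exactly $q$ unknowns over the alphabet $[k]$. The task is to distinguish a satisfiable system from one in which no assignment satisfies more than a $2^{-(\log_2k)^{1-\xi}}$ fraction of the constraints.
\end{theorem}

Take $\xi=\eta/3$, $G=2^{(\log_2k)^{1-\eta/2}}$, and $t=\lceil k/G\rceil\le2k/G$. We may assume that $k$ is large. A \emph{random unknown} is a uniform unknown of a uniform constraint.

\paragraph{The Reduction.}
Each constraint gets a block of Boolean variables, arranged in an independent uniformly random order. The block has one relevant variable, and $k$ irrelevant variables for each local assignment that satisfies the constraint. Thus $d\le k^{q+3}$. Let $U$ be the set of positions of the $k$ relevant variables. Labels are uniform.
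\begin{itemize}
\item A positive example is the indicator vector of a uniform block.
\item A negative example draws $t$ independent pairs $(z,\sigma)$, where $z$ is a random unknown and $\sigma\in[k]$ is uniform. An irrelevant variable is $1$ if its local assignment sets $z=\sigma$ for one of these pairs. The relevant variables are $0$.
\end{itemize}
The OR of the relevant variables labels every example correctly. Let $\Good(U)$ be the set of disjunctions that, in at least $k/4$ blocks, contain the relevant variable and no other. The reduction runs the learner and accepts if its output lies in $\Good(U)$.

\paragraph{Systems That Are Far from Satisfiable.}
With probability at least $2/3$, the output $h$ has error at most $1/4$. Its false positive rate and false negative rate are then each at most $1/2$. A variable is $1$ on a negative example with probability at most $t/k<1/2$, so $h$ has no negated literal. To accept half of the positive examples, it must meet at least $k/2$ blocks.

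Let $\Lambda(z)$ be the set of values given to $z$ by the irrelevant variables of $h$. If $\E|\Lambda(z)|\ge G$ for a random unknown $z$, then the false positive rate is at least $1-(1-G/k)^t\ge1-1/e>1/2$. Hence $\E|\Lambda(z)|<G$. By Markov's inequality, in all but $k/8$ constraints the average of $|\Lambda(z)|$ is at most $8G$. In those constraints, the product of the $q$ list sizes is at most $(8G)^q$.

Suppose that $h$ has irrelevant variables in at least $k/4$ blocks. Give each unknown an independent uniform value from its list, or any value if the list is empty. At least $k/8$ constraints are each satisfied with probability at least $(8G)^{-q}$. For large $k$, we have $(8G)^{-q}/8>2^{-(\log_2k)^{1-\xi}}$, a contradiction. So $h\in\Good(U)$, and the reduction accepts with probability at least $2/3$.

\paragraph{Satisfiable Systems.}
Fix a satisfying assignment. In each block, call the $k$ variables for its restriction the decoys. Let $Z$ be the set of negative examples that draw a pair agreeing with the assignment, and erase $Z$ to obtain $S^\circ$. Since $d\le k^{q+3}$, we have $n=o(kG)$. Thus $\E|Z|\le2n/G=o(k)$, and $|Z|\le k/2$ with probability $1-o(1)$.

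Outside $Z$, the relevant variable of a block equals each of its decoys on every example. Condition on $S^\circ$ and on the positions of all variables other than the relevant ones and the decoys. The relevant variables are then independent across blocks, each uniform over $k+1$ positions. A fixed $h$ therefore lies in $\Good(U)$ with probability at most $2^kk^{-k/4}\le e^{-k}$. By Lemma~\ref{lem:fragile}, the reduction accepts with probability at most $2e^{-k/2}+o(1)$. Together with Theorem~\ref{thm:pcp}, the two cases give $\mathsf{NP}\subseteq\mathsf{BPP}$.\qed

\section{Proof of Theorem~\ref{thm:margin}}\label{app:margin}

Let $\xi=\eta/4$, and let $s$ be a large perfect square. Set
\begin{gather*}
n=\lfloor s^{4/3-\xi}\rfloor,\qquad \kappa=\lfloor s^{2/3-\xi}\rfloor,\qquad d_0=s^5,\qquad m=s^2,\qquad D=\lfloor s/\kappa\rfloor,\\
k=\lceil s\ln^2s\rceil,\qquad c=\frac1{\ln s},\qquad \mu=\frac1{10\sqrt s},\qquad \rho=\frac\mu4.
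\end{gather*}
The parameters $n,\kappa,d_0,m$ meet the conditions of Conjecture~\ref{conj:bpc}. Since $\rho^{-2}=1600s$, we have $d=d_0+k\le\rho^{-10}$ and $\rho^{-8/3+\eta}\le n$. Suppose that a learner as in the statement exists. We may give it $n$ examples, of which it ignores the excess. It is $(1,e^{-2s})$-private.

\subsection{The Reduction}

The input is an $n\times d_0$ matrix. In the planted case, let $I$ be the set of planted rows.

\paragraph{Step 1: From Bits to Gaussians.}
Let $\varphi$ be the standard normal density, and let $\varphi_c(z)=\varphi(z-c)$. Independently replace each $1$ by a draw from $\varphi_c$, and each $0$ by a draw from the density $f\propto(2\varphi-\varphi_c)_+$. The latter is efficiently sampled by rejection from $\varphi$.

The function $2\varphi-\varphi_c$ has integral $1$ and is negative only when $z>(\ln2)/c$. So its $L_1$ distance from $f$ is $e^{-\Omega(\ln^2s)}$, and a uniform bit is mapped to within that distance of $\varphi$. Up to total variation distance $o(1)$ for the whole matrix, and given the planted sets, the columns are now independent. A planted column has law $\mathcal N(c\mathbf 1_I,\mathrm{Id})$, and every other column has law $\mathcal N(0,\mathrm{Id})$. We analyze this ideal distribution from here on, which changes the acceptance probability by $o(1)$.

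\paragraph{Step 2: Spreading the Mean.}
Let $H$ be the sum of $D$ independent uniform cyclic shift matrices of order $n$, and let $J$ be the all-ones matrix. Put
\[
Q=\frac{\mu n}{c\kappa D}\left(\frac DnJ-H\right).
\]
The matrix $(D/n)J-H$ is circulant, and hence normal. One eigenvalue is $0$, and each other eigenvalue is a sum of $D$ independent unit complex numbers of mean zero. By Hoeffding's inequality and a union bound, its norm is at most $\sqrt D\ln n$ with probability $1-o(1)$. In that case,
\[
\|Q\|\le\frac{\mu n\ln n}{c\kappa\sqrt D}=O(s^{-\xi/2}\ln^2s)\le1.
\]
If $\|Q\|>1$, the reduction rejects. Otherwise it replaces each column $X$ by $QX+(\mathrm{Id}-QQ^\top)^{1/2}X'$, with a fresh $X'\sim\mathcal N(0,\mathrm{Id})$. Given $H$, the columns remain independent Gaussians with identity covariance. A planted column now has mean
\[
Q(c\mathbf 1_I)=\mu\mathbf 1-\frac{\mu n}{\kappa D}H\mathbf 1_I.
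\]
This equals $\mu$ in every row outside the support $Z$ of $H\mathbf 1_I$, and $|Z|\le\kappa D\le s$.

\paragraph{Step 3: Adding the Target.}
Add $k$ independent columns with law $\mathcal N(\mu\mathbf 1,\mathrm{Id})$. Arrange all $d$ columns in uniformly random order, and let $U$ be the positions of the new ones. Call the resulting matrix $Y$. Example $i$ of the sample $S$ has an independent uniform label $y_i\in\{-1,1\}$ and coordinates $x_{ij}=y_i\sgn(Y_{ij})$.

Let $b$ be the expected sign of a $\mathcal N(\mu,1)$ variable, so that $\mu/2\le b\le\mu$. Let $\mathcal D_U$ be the following distribution: $y$ is uniform, and the products $yx_j$ are independent of $y$ and of each other, with mean $b$ for $j\in U$ and mean $0$ otherwise. The reduction runs the learner on $S$ and estimates the error of its output on $s$ fresh examples from $\mathcal D_U$. It accepts if the estimate is at most $0.275$.

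\subsection{The Null Case}

Here $S$ is an i.i.d.\ sample from $\mathcal D_U$. For $v=\mathbf 1_U/k$, Hoeffding's inequality shows that $y\langle v,x\rangle\ge b/2\ge\rho$, except with probability $e^{-kb^2/8}=e^{-\Omega(\ln^2s)}$. So $\mathcal D_U$ is within distance $o(1/n)$ of a distribution with margin $\rho$. With probability at least $2/3-o(1)$, the output has error at most $1/4+o(1)$ on $\mathcal D_U$ and the reduction accepts.

\subsection{The Planted Case}

Let $\Good(U)$ be the set of all functions with error at most $0.3$ on $\mathcal D_U$.

\begin{lemma}\label{lem:unguessable}
Let $U$ be a uniform $k$-subset of a set $P\subseteq[d]$ with $|P|\ge s^2$. Then every function $h:\{-1,1\}^d\to\{-1,1\}$ lies in $\Good(U)$ with probability at most $e^{-2s}$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the family of sets $U$ with $h\in\Good(U)$, and suppose that it has probability $\pi>0$. Write $\E_0$ for expectation over uniform $(x,y)$. The density of $\mathcal D_U$ with respect to the uniform distribution is $F_U=\prod_{j\in U}(1+byx_j)$, and $\E_0[F_UF_{U'}]=(1+b^2)^{|U\cap U'|}$.

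Let $F$ be the average of $F_U$ over $\mathcal G$. Then $\E_0[(F-1)\,yh(x)]\ge0.4$, so the Cauchy--Schwarz inequality gives $\E_0[F^2]\ge1.16$.

For each fixed $U$, inequality~\eqref{eq:overlap} shows that a uniform $U'$ has $|U\cap U'|\ge10s$ with probability at most $e^{-10s}$. For $U'$ uniform in $\mathcal G$, this probability is at most $e^{-10s}/\pi$. Therefore
\[
1.16\le\E_{U,U'\in\mathcal G}\,(1+b^2)^{|U\cap U'|}\le e^{10sb^2}+\frac{e^{kb^2-10s}}{\pi}.
\]
We have $e^{10sb^2}\le e^{0.1}<1.11$ and $kb^2\le\ln^2s$. Hence $\pi\le20e^{\ln^2s-10s}\le e^{-2s}$.
\end{proof}

Let $P$ consist of $U$ and the positions of the $m$ planted columns. Condition on $I$, $H$, and $P$. Then $Z$ is fixed and $U$ is a uniform $k$-subset of $P$. In the rows outside $Z$, the entries of $Y$ are independent unit-variance Gaussians, with mean $\mu$ in the columns of $P$ and mean $0$ elsewhere. Erasing $Z$ therefore gives a sample $S^\circ$ that is conditionally independent of $U$.

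By Lemmas~\ref{lem:fragile} and~\ref{lem:unguessable}, the learner's output lies in $\Good(U)$ with probability at most $2e^{-s}$. An output outside $\Good(U)$ passes the final test with probability $o(1)$. The reduction thus distinguishes the two cases with advantage at least $2/3-o(1)$, which contradicts Conjecture~\ref{conj:bpc}.\qed

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

For scores of sensitivity $O(1)$, the $\varepsilon_0$-private Exponential Mechanism returns, with probability $1-\beta$, a candidate from a set $\mathcal H$ whose score is within $O(\log(|\mathcal H|/\beta)/\varepsilon_0)$ of the best~\cite{MT07}. If $n$ is a large enough multiple of $\log|\mathcal H|$, then with probability $0.9$ every member of $\mathcal H$ with empirical error at most $1/5$ has error at most $1/4$.

\paragraph{Disjunctions.}
The inefficient learner applies the mechanism to the at most $(d+1)^k$ concepts. The efficient learner selects $3k$ variables in turn. The score of a variable is $1/20$ times the number of positive examples it newly covers, minus the number of negative examples it newly covers. With probability $0.9$, every selection is within $\zeta=O(\log d/\varepsilon_0)$ of the best.

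If $u$ positive examples are uncovered, some target variable has score at least $u/(20k)$. So the selected variable covers at least $u/k-20\zeta$ of them. The number of negative examples it newly covers is at most $\zeta$ plus $1/20$ times the number of positive ones. The final disjunction therefore makes at most $e^{-3}n+20k\zeta+n/20+3k\zeta$ errors, which is at most $n/5$ when $n\ge230k\zeta$. Basic composition allows $\varepsilon_0=\Omega(1/k)$. The covering analysis of~\cite{GLMRT10,KMMS19}, in the form given in~\cite[Appendix A.1]{BF26}, shows that this iteration is $(O(\varepsilon_0\log(1/\delta)),\delta)$-private, which allows $\varepsilon_0=\Omega(1/\log(1/\delta))$.

\paragraph{Halfspaces.}
Let $\phi(z)$ equal $\rho/2-z$ for $z\le0$, $(\rho-z)^2/(2\rho)$ for $0\le z\le\rho$, and $0$ for $z\ge\rho$. This function is convex, $1$-Lipschitz, and $(1/\rho)$-smooth. The loss $\Phi(w)=\frac1n\sum_i\phi(y_i\langle w,x_i\rangle)$ vanishes at the target.

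Start at $w=0$, and take $N=\lceil4/\theta\rceil$ Frank--Wolfe steps of size $\theta=\rho^2/200$ over the $\ell_1$ ball. Suppose that each step picks a vertex that minimizes the linearized loss to within $\zeta$. Then the new loss is at most $(1-\theta)\Phi(w)+\theta\zeta+2\theta^2/\rho$. The final loss is thus at most $\rho/50+\zeta$. Each mistake contributes at least $\rho/(2n)$, so the empirical error is at most $0.08$ when $\zeta\le\rho/50$.

There are at most $(2d)^N$ possible outputs. Taking $\zeta=0$ shows that one of them is accurate, and applying the Exponential Mechanism to all of them gives the inefficient bound. Selecting each vertex privately gives $\zeta=O(\log(dN)/(\varepsilon_0n))$. Basic and advanced composition~\cite{DR14} allow $1/\varepsilon_0=O(\min\{N,\sqrt{N\log(1/\delta)}\})$, which gives the efficient bound.\qed

\end{document}
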